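# Robustly Learning Spherical Gaussian Mixtures from Linearly Many Samples: Near-Optimal Error in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a mixture of $k$ spherical Gaussians in $\mathbb R^d$ after an adversary has replaced an $\epsilon$ fraction of the sample. The weights, means and variances are arbitrary and unknown, and no separation is assumed. Earlier efficient algorithms either have error at least of order $\sqrt\epsilon$ or use a number of samples that is a large polynomial in $d$. For $d\gtrsim k^2\log(1/\epsilon)$, we give a proper learner with total variation error $O(k\epsilon\log(1/\epsilon))$ from $n=d/\epsilon^2$ samples. It runs in time $nd\cdot\epsilon^{-O(k^2)}\operatorname{polylog}d$. For fixed $k$, the error and the sample size are both optimal up to logarithms in $1/\epsilon$. For general $n$ the rate is $\tilde O(k(\epsilon+\sqrt{d/n}))$. We match both terms, including the factor $k$, by a low-degree lower bound at subquadratic sample sizes. The algorithm first filters outliers in the presence of an unbounded low-rank signal, which locates the means to square-root accuracy. At that accuracy the density is linear in the remaining error, and first moments finish the job.

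## 1 Introduction

A spherical Gaussian mixture is a distribution

$$P=\sum_{l=1}^k w_l\,\mathcal N(\mu_l,\sigma_l^2I_d).\tag{1}$$

It has $O(kd)$ parameters, and $\tilde\Theta(kd/\alpha^2)$ samples are necessary and sufficient to learn it to total variation error $\alpha$ (Acharya et al., 2014; Ashtiani et al., 2020). The estimator behind the upper bound tolerates misspecification, but takes time exponential in $d$.

The standard efficient method projects the data onto its top principal components (Vempala and Wang, 2004) and searches in that subspace. On clean data, Acharya et al. (2014) used it to learn (1) from $\tilde O(k^9d/\alpha^4)$ samples. With an $\epsilon$ fraction of adversarial outliers, Diakonikolas et al. (2016) obtained error $\tilde O(\mathrm{poly}(k)\sqrt\epsilon)$. Both bounds lose a square root, because a perturbation of size $\epsilon$ in the covariance can hide a displacement of size $\sqrt\epsilon$ in a mean.

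Higher moments avoid this loss. Liu and Moitra (2022) reach error $\tilde O(\epsilon)$ for fixed $k$, even for general covariances, under non-degeneracy conditions. Their sample size is a large polynomial in $d$. This leaves a basic question open.

> **Question 1.** Can arbitrary spherical mixtures be learned efficiently, with error nearly linear in $\epsilon$, from a number of samples linear in $d$? What is the best efficient rate as a function of $k$, $\epsilon$ and $d/n$?

**Our Contributions.** We answer the first part affirmatively. We answer the second up to logarithms, with hardness measured in the low-degree framework.

**Theorem 1.1 (Informal).** *Let $\rho=\epsilon+\sqrt{d/n}$ and $d\gtrsim k^2\log(1/\rho)$. Every mixture (1) can be properly learned from $n$ $\epsilon$-corrupted samples with error $O(k\rho\log(1/\rho))$, in time $nd\cdot\rho^{-O(k^2)}\operatorname{polylog}d$. For fixed $k$ and $n\le d^{2-\Omega(1)}$, error below $ck\rho/\log k$ is low-degree hard.*

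### 1.1 Technical Overview

The second moment matrix of (1) is a multiple of the identity plus a positive semidefinite matrix of rank at most $k$. A large eigenvalue may come from outliers or from the means, so the usual spectral filter can destroy the signal. We instead give each eigendirection a weight inversely proportional to its *excess* variance. The means then contribute $O(k)$ to the total score, however large they are. Hence filtering is safe whenever many more than $k$ directions have excess variance.

**Contribution 1.** A near-linear time filter returns sample weights and a subspace $U$ of dimension $O(k)$. In every direction orthogonal to $U$, the means and the surviving outliers have second moment $O(\epsilon\log(1/\epsilon))$ (Theorem 4.5).

Let $b_l$ be the part of $\mu_l$ orthogonal to $U$. Discarding the $b_l$ can cost $\sqrt\epsilon$ in total variation. But the second-order term of the density in the $b_l$ is already $\tilde O(k\epsilon)$, so only the linear term matters. That term is visible in first moments $\mathbb E[f(X)X]$, where $f$ is a sign function of the projection of $X$ on $U$ and its distance to $U$. Since $|f|\le1$, the same sample weights protect all these moments at once.

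**Contribution 2.** Inside the region reached by the filter, such first moments control the total variation distance, with no dependence on separation or on the smallest weight (Theorem 3.1). They identify $O(k)$ further directions, after which a low-dimensional search succeeds.

The factor $k$ has a simple cause. The same outliers can hide a small component in each of $k$ directions.

**Contribution 3.** One construction shows that both $k\epsilon$ and $k\sqrt{d/n}$ are low-degree barriers, up to a factor $\log k$ (Theorem 5.1).

#### 1.1.1 Related Work

For clean, bounded location mixtures with fixed $k$, Doss et al. (2023) found the minimax rate $\sqrt{d/n}$. Polynomial-time estimators for location mixtures were recently given by He and Cheng (2026) and by Do and Dao (2026). We do not improve the sharp rate in that setting. Our concern is contamination, unequal variances and the dependence on $k$. Bakshi et al. (2022) robustly learn arbitrary Gaussian mixtures with error $\epsilon^{\Omega_k(1)}$ from $d^{O(k)}$ samples. Diakonikolas, Kane, Kongsgaard, Li and Tian (2022) robustly cluster mixtures in almost linear time, assuming separation.

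Several of our techniques have precedents.

- Whitening a top eigenspace before filtering is due to Diakonikolas, Kane, Kongsgaard, Li and Tian (2021). They whiten by the variance, where we need the excess variance.
- Setting aside a few high-variance directions appears in Diakonikolas et al. (2018) and Diakonikolas, Kane, Pensia and Pittas (2023).
- Matrix-power potentials appear in Jambulapati et al. (2020) and Diakonikolas, Kane, Pensia and Pittas (2022).
- A robust spectral start followed by a robust first-moment correction is used for phase retrieval by Buna and Rebeschini (2025), and for single-index models by Das, Chatterjee and Batra (2026).
- Coarse clustering, low-dimensional search and a final tournament are as in Acharya et al. (2014).
- The lower bound combines moment matching (Diakonikolas, Kane and Stewart, 2017) with the spectral threshold for clustering (Banks et al., 2018; Even et al., 2024).

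### 1.2 Organization of the paper

Section 2 gives the model and tools, Section 3 the local structure, Section 4 the algorithm and Section 5 the lower bound. Section 6 lists what remains open. Deferred proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the $L^1$ norm of a density, and $P_U$ for the projector onto $U$. For a matrix $A$, put $A(v)=v^\top Av$. The map $\operatorname{clip}_T$ truncates to $[-T,T]$. The letters $c,C,K_0,K_1$ and the symbol $\lesssim$ involve absolute constants only. Running times count real arithmetic operations.

**Problem Setup.**

**Definition 2.1 (Corrupted sample).** Draw $X_i=\mu_{l_i}+\sigma_{l_i}z_i$ for $i\le n$, with independent labels $l_i\sim w$ and $z_i\sim\mathcal N(0,I_d)$. An adversary who sees all of these replaces at most $\epsilon n$ points. The learner receives the resulting unlabeled points, together with $k$ and $\epsilon$, and must output a spherical mixture with at most $k$ components.

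Put $L=\log(1/\epsilon)$. In the analysis of the algorithm we assume

$$k\epsilon L\le c,\qquad d\ge Ck^2L,\qquad n=\lceil d/\epsilon^2\rceil.\tag{2}$$

If the first condition fails, the claimed error bound is trivial. A larger sample can be randomly subsampled at the cost of doubling $\epsilon$. By (2), $k\le1/\epsilon$ and $\log n\le d$.

Let $U$ be a subspace of dimension $m\le d/2$. The *reduced coordinates* of $x$ are $y=P_Ux$, written in an orthonormal basis, and $r=\|P_{U^\perp}x\|$. For $a\in U$, their density under $\mathcal N(a,\sigma^2I)$ is

$$g_{a,\sigma}(y,r)=\sigma^{-m-1}g\big((y-a)/\sigma,\ r/\sigma\big),$$

where $g$ is the product of $m$ standard normal densities and a $\chi_{d-m}$ density. Replace each factor by a histogram with $\epsilon^{-O(1)}$ cells, so that the product $h$ satisfies $\|h-g\|_1\le\epsilon^{10}$. This is possible for $m=O(k)$, the only case we use, because each factor has bounded variance and bounded total variation. Define $h_{a,\sigma}$ from $h$ in the same way.

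**Definition 2.2 (Tests).** For $\kappa\le k$, the class $\mathcal F_\kappa$ consists of the functions $\operatorname{sign}\big(\sum_{j\le2\kappa}c_jh_{a_j,\sigma_j}(y,r)\big)$. Here $\dim U\le K_1\kappa$, any point may serve as the origin, and $\operatorname{sign}(0)=1$.

### 2.1 Tools

We use three standard facts.

- **(F1)** An $N\times p$ standard Gaussian matrix $Z$ satisfies $\Pr(\|Z\|>\sqrt N+\sqrt p+t)\le e^{-t^2/2}$ and $\mathbb E\,\sigma_{\min}(Z)\ge\sqrt N-\sqrt p$. With probability $1-2e^{-2p}$, also $\|Z^\top Z-NI\|\lesssim\sqrt{Np}+p$ (Vershynin, 2012).
- **(F2)** Any $N\ge p$ polynomials of degree at most four in $p$ variables have at most $(CN/p)^p$ sign patterns (Warren, 1968).
- **(F3)** Suppose a family of sets induces at most $\Gamma$ patterns on any $2n$ points. With probability $1-e^{-d}$, all its empirical frequencies are within $C\sqrt{(\log\Gamma+d)/n}$ of their expectations (Devroye and Lugosi, 2001).

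Let $n_l$ be the number of clean points with label $l$, and let $\bar z_l$ be the mean of their $z_i$. Put

$$D_l(x)=\|\mu_l-x\|^2+d\sigma_l^2,\qquad\gamma=C\sqrt{L/d},\qquad T=C\sqrt L.$$

**Lemma 2.3 (Regular samples).** *With probability $1-e^{-cd}$, the clean sample has the following properties.*

- **(E1)** $\sum_l|n_l/n-w_l|\lesssim\epsilon$.
- **(E2)** $\|\frac1n\sum_iu_iz_iz_i^\top\|\lesssim\epsilon L$ *for all $u\in[0,1]^n$ with $\sum_iu_i\le4\epsilon n$.*
- **(E3)** $\|\frac1n\sum_is_{l_i}(z_iz_i^\top-I)\|\lesssim\epsilon$ *for all $s\in[0,1]^k$.*
- **(E4)** $\|\sum_l\frac{n_l}n\bar z_l\bar z_l^\top\|\lesssim\epsilon^2$.
- **(E5)** *All but $\epsilon^2n$ indices have $\|z_i\|^2=(1\pm\gamma)d$. For each $i_0$, all but $\epsilon^2n$ indices $i$ have $\|X_i-X_{i_0}\|^2=(1\pm\gamma)D_{l_i}(X_{i_0})$.*
- **(E6)** *For all $\kappa\le k$, $J\subseteq[k]$ with $|J|\le\kappa$, $f\in\mathcal F_\kappa$, $v\in\mathbb R^d$ and $t\in\mathbb R^J$, the empirical mean of*
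$$\mathbb 1(l\in J)\,f(X)\operatorname{clip}_T(\langle X,v\rangle-t_l)$$
*is within $C\sqrt\kappa\,\epsilon L$ of its expectation.*

We condition on this event. Its bounds are uniform, so they apply to weights, subspaces and tests computed from the corrupted data.

**Lemma 2.4 (Selection).** *Suppose we have $N$ spherical $k$-mixtures, one of which is within $\alpha$ of $P$ in total variation. In time $nd\cdot\mathrm{poly}(N,1/\epsilon,\log d)$ and with probability $1-1/d$, we can select one within $O(\alpha+\sqrt k\,\epsilon L)$ of $P$.*

Both lemmas are proved in Appendix A.

## 3 A Linear Regime in the Space of Spherical Mixtures

Fix a subspace $U$ of dimension $O(k)$, and let $d'=d-\dim U$ and $\bar r=r/\sqrt{d'}$. Consider at most $k$ components, indexed by $l\in H$, with $\sum_lw_l\le1$, centers $a_l\in U$ and $\sigma_l\in[1/2,2]$. Suppose we know $\tilde a_l\in U$ and $\tilde\sigma_l$ such that

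$$\|\tilde a_l-a_l\|\le\epsilon^{10},\qquad|\tilde\sigma_l/\sigma_l-1|\le\epsilon^{10}/\sqrt d.\tag{3}$$

Define a finite family of tests, and the response of component $l$ to a test, by

$$\mathcal T=\Big\{\operatorname{sign}\sum_{l\in H}c_lh_{\tilde a_l,\tilde\sigma_l}:\ c\in(\epsilon^{10}\mathbb Z\cap[-1,1])^H\Big\},\qquad A_l(f)=\sigma_l^{-2}\int f\,\bar r^2g_{a_l,\sigma_l}.$$

**Theorem 3.1.** *Let $b_l,b'_l\in U^\perp$ and $\Delta_l=b_l-b'_l$.*

*(a) If $f$ is a function of $(y,r)$ with $|f|\le1$ and $X\sim\mathcal N(a_l+b_l,\sigma_l^2I)$, then $\mathbb E[fP_{U^\perp}X]$ is a multiple of $b_l$, and*

$$\|\mathbb E[fP_{U^\perp}X]-A_l(f)b_l\|\lesssim\|b_l\|^2.$$

*(b) If $\zeta$ is a standard Gaussian vector in $\operatorname{span}\{\Delta_l\}$, then*

$$\Big\|\sum_lw_l\big[\mathcal N(a_l+b_l,\sigma_l^2I)-\mathcal N(a_l+b'_l,\sigma_l^2I)\big]\Big\|_1\lesssim\mathbb E_\zeta\max_{f\in\mathcal T}\sum_lw_lA_l(f)\langle\Delta_l,\zeta\rangle+\sum_lw_l(\|b_l\|^2+\|b'_l\|^2)+\epsilon.$$

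*Proof sketch.* Expand both mixtures around the centers $a_l$. Given $(y,r)$, the direction of $P_{U^\perp}X$ is uniform under every centered component. So the $L^1$ norm of the linear term is the integral of the norm of a vector field in $(y,r)$. That norm is an average of absolute inner products with $\zeta$, and $\mathcal T$ approximates the sign of each one. Appendix B has the full proof. ∎

The theorem compares densities directly. It applies even when the individual means are not identifiable.

## 4 Near-Linear Time Robust Learning

**Theorem 4.1 (Main result).** *Let $\epsilon\le1/2$, $d\ge Ck^2\log(1/\epsilon)$ and $n\ge d/\epsilon^2$. Given an $\epsilon$-corrupted sample from any mixture (1), Algorithm 1 runs in time $nd\cdot\epsilon^{-O(k^2)}(\log d)^{O(1)}$. With probability $1-O(1/d)$, it outputs a spherical mixture $\hat P$ with at most $k$ components and*

$$d_{\mathrm{TV}}(\hat P,P)\le Ck\epsilon\log(1/\epsilon).$$

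Call label $l$ *heavy* if $w_l\ge K_0\epsilon$, and *light* otherwise. A *guess* is a random choice. We bound the probability that all guesses in a trial are right.

> **Algorithm 1.** Run $\epsilon^{-Ck^2}\log d$ independent trials, aborting any that exceeds its time bound. In each trial:
> 1. Estimate the heavy variances and split the data into groups (Lemma 4.2).
> 2. For each group, guess its number $\kappa$ of labels, its heavy labels, and its noise level $\tilde s$. Skip groups with no heavy label.
> 3. Run Algorithm 2 on each group to get weights $\omega$ and a subspace $U$.
> 4. Run Algorithm 3 on each group to get a subspace $U'$.
> 5. Guess each heavy mean's projection on its group's $U+U'$, and guess the mixing weights.
>
> Select among the resulting mixtures by Lemma 2.4.

### 4.1 Warm Start via Low-Rank Filtering

**Lemma 4.2 (Groups).** *There is an $O(ndk)$-time procedure that, with probability $\epsilon^{O(k)}$, outputs estimates $\tilde\sigma_l$ satisfying (3) for all heavy labels, and disjoint groups of observed points with the following properties.*

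1. *The groups correspond to disjoint label sets $J$, which together contain all heavy labels.*
2. *Each group differs from $\{X_i:l_i\in J\}$ by at most $2\epsilon n$ deletions and $2\epsilon n$ insertions.*
3. *After a known translation and dilation of the group, its points have norm at most $2\sqrt d$. All its labels have $\sigma_l\le2$, and its heavy labels have $\sigma_l\ge1/2$.*

The proof is in Appendix C. Fix a group in these coordinates. Let $\kappa=|J|$, and let $H\subseteq J$ be its heavy labels. Call inserted points *bad* and the other points of the group *good*.

Each point $x_i$ of the group has a weight $\omega_i\in[0,1]$, initially one. Deleted clean points have weight zero. The weights are *safe* if the good points have lost no more weight than the bad points. Safe weights satisfy

$$\sum_{\text{clean }i:\ l_i\in J}(1-\omega_i)\le4\epsilon n.\tag{4}$$

Let $n\hat w_l$ be the total weight of the good points with label $l$. By (E1) and (4), $\hat w_l\ge w_l/2$ for heavy $l$ if $K_0$ is large. Define

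$$S=\sum_{l\in J}\hat w_l\mu_l\mu_l^\top,\qquad O=\frac1n\sum_{\text{bad}}\omega_ix_ix_i^\top,\qquad B=\frac1n\sum_{\text{group}}\omega_ix_ix_i^\top-(\tilde s-\tau)I.$$

Here $\tau=C\epsilon L$ exceeds the bound in (E2). The number $\tilde s$ is a guess within $\epsilon$ of $s=\frac1n\sum_{l_i\in J}\sigma_{l_i}^2\in[0,4]$. The algorithm can multiply by $B$, but does not know $S$ or $O$.

**Lemma 4.3.** *Safe weights satisfy $\frac12S+O\preceq B\preceq2S+O+2\tau I$.*

*Proof.* Fix a unit vector $v$. Let $e_l=\frac1n\sum\omega_i\langle z_i,v\rangle$, summed over clean points with label $l$. The good points contribute

$$S(v)+2\sum_l\sigma_le_l\langle\mu_l,v\rangle+\frac1n\sum_{\text{good}}\omega_i\sigma_{l_i}^2\langle z_i,v\rangle^2$$

to the second moment. The last term is $s\pm C\epsilon L$ by (E2), (E3) and (4). The middle term has absolute value at most $\frac12S(v)+8\sum_le_l^2/\hat w_l$, omitting labels with $\hat w_l=0$.

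If $\hat w_l\ge n_l/2n$, write $\omega_i=1-(1-\omega_i)$ and apply Cauchy–Schwarz:

$$\frac{e_l^2}{\hat w_l}\le\frac{4n_l}n\langle\bar z_l,v\rangle^2+\frac2n\sum_{l_i=l}(1-\omega_i)\langle z_i,v\rangle^2.$$

For the other labels, $e_l^2/\hat w_l\le\frac1n\sum_{l_i=l}\omega_i\langle z_i,v\rangle^2$, and their total weight is at most $4\epsilon n$ by (4). So (E2) and (E4) give $\sum_le_l^2/\hat w_l\lesssim\epsilon L$. ∎

**Lemma 4.4 (One filtering step).** *Let the weights be safe and let $M\succeq0$ be nonzero. Suppose we know scores $t_i$ within a factor two of $M(x_i)$, and a number*

$$\Theta\ge100\big(\kappa\|M^{1/2}BM^{1/2}\|+\tau\operatorname{tr}M\big).$$

*In time $O(n\log(d/\epsilon))$ we can decrease the weights, keeping them safe, so that the new matrix satisfies $\langle M,B'\rangle\le9\Theta$.*

*Proof.* Since $S\preceq2B$ has rank at most $\kappa$,

$$\langle M,S\rangle\le2\kappa\|M^{1/2}BM^{1/2}\|.$$

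Take any weights $u_i\le\omega_i$ on good points, with total at most $\epsilon n$. By (E2),

$$\frac1n\sum_iu_it_i\le4\langle M,S\rangle+16\tau\operatorname{tr}M\le\Theta/2.\tag{5}$$

Let $\mathcal A=\{i:t_i>\Theta/\epsilon\}$. Its good points have weight below $\epsilon n$, since otherwise (5) would fail. So (5) applies to all of them together.

Put $\phi(\theta)=\frac1n\sum_{\mathcal A}\omega_ie^{-\theta t_i}t_i$. If $\phi(0)\le2\Theta$, do nothing. Otherwise find $\theta$ with $\phi(\theta)\in[\Theta,2\Theta]$ by bisection, and multiply $\omega_i$ by $e^{-\theta t_i}$ on $\mathcal A$. Bisection takes $O(\log(d/\epsilon))$ steps because $1\le t_i/\Theta\le d/\tau$ on $\mathcal A$.

As the parameter grows from $0$ to $\theta$, total weight is lost at rate at least $n\Theta$, and good weight at rate at most $n\Theta/2$. So the weights remain safe.

Afterwards the weighted scores of the bad points, divided by $n$, sum to at most $2\Theta$ inside $\mathcal A$ and at most $2\epsilon\cdot\Theta/\epsilon$ outside. Thus $\langle M,O'\rangle\le8\Theta$. Lemma 4.3 and $S'\preceq S$ finish the proof. ∎

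> **Algorithm 2 (Filter).** Set $W=\{0\}$. Let $p$ be the least odd integer with $p\ge\max(3,\log d)$.
>
> *Phase I.* Put $\bar B=P_{W^\perp}BP_{W^\perp}$ and $\Phi=\operatorname{tr}\bar B^p$. Find a unit $v\perp W$ with $\hat\lambda:=\bar B(v)\ge(1-1/p)\|\bar B\|$, and an estimate $\hat\Phi\in[\Phi/2,2\Phi]$.
> - If $\hat\lambda\le K_1\tau$ or $W=\mathbb R^d$, go to Phase II.
> - Otherwise, if $\hat\Phi\ge K_1\kappa\hat\lambda^p$, apply Lemma 4.4 with $M=\bar B^{p-1}$ and $\Theta=\hat\Phi/36$, and repeat.
> - Otherwise add $v$ to $W$ and repeat.
>
> *Phase II.* Let $(\lambda_j,v_j)$ be the eigenpairs of the compression $B|_W$, in decreasing order. While at least $K_1\kappa$ eigenvalues exceed $K_1\tau$, apply Lemma 4.4 with $M=\sum_{j\le K_1\kappa}v_jv_j^\top/\lambda_j$ and $\Theta=200\kappa$.
>
> Return $\omega$ and $U=\operatorname{span}\{v_j:\lambda_j>K_1\tau\}$.

**Theorem 4.5 (Warm start).** *With probability at least $1/2$, Algorithm 2 runs in time $nd\cdot\mathrm{poly}(\kappa,\log(d/\epsilon))$ and returns safe weights and a subspace $U$ with $\dim U\le K_1\kappa$, such that*

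$$S(v)+O(v)\lesssim\epsilon L\quad\text{for all unit }v\perp U.\tag{6}$$

*Proof sketch.* Each round of Phase I multiplies $\Phi$ by at most $1-c/\kappa$, so $W$ has dimension $O(\kappa\log^2(d/\epsilon))$. Each round of Phase II decreases $\log\det(B|_W+\tau I)$ by at least one. See Appendix C. ∎

Write $\mu_l=a_l+b_l$ with $a_l\in U$ and $b_l\perp U$. Taking $v$ parallel to $b_l$ in (6) gives

$$\hat w_l\|b_l\|^2\lesssim\epsilon L\quad(l\in J),\qquad w_l\|b_l\|^2\lesssim\epsilon L\ \text{ and }\ \|b_l\|\lesssim\sqrt L\quad(l\in H).\tag{7}$$

### 4.2 First-Moment Refinement

For any subspace $V$ of dimension $O(\kappa)$ and any heavy $l$, we can guess $P_V\mu_l$ within $\epsilon^{10}$ with probability $\epsilon^{O(\kappa)}$. Indeed, by (E3) and Markov's inequality, all but $\epsilon n$ clean points have $\|P_Vz_i\|^2\le2\dim V/\epsilon\lesssim\epsilon^{-2}$. So a random point of the group projects within $C/\epsilon$ of $P_V\mu_l$ with probability at least $\epsilon$. Add to this projection a uniform vector from a ball of radius $2C/\epsilon$ in $V$.

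> **Algorithm 3 (Refine).** Let $\eta=C\sqrt\kappa\,\epsilon L$.
> 1. Guess $\tilde a_l$ for $l\in H$, and form the family $\mathcal T$ of Section 3.
> 2. For each $f\in\mathcal T$, compute $\hat m(f)=\frac1n\sum_{\text{group}}\omega_if(x_i)P_{U^\perp}x_i$.
> 3. On the span of these vectors, find $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le\kappa$ and $\hat m(f)^\top(I-Q)\hat m(f)\le2\eta^2$ for all $f$.
> 4. Return the span $U'$ of the eigenvectors of $Q$ with eigenvalue at least $1/2$.

**Theorem 4.6 (Refinement).** *Assume (3) and the conclusion of Theorem 4.5. Algorithm 3 runs in time $nd\,\epsilon^{-O(\kappa)}$ and returns $U'\perp U$ with $\dim U'\le2\kappa$ and*

$$\Big\|\sum_{l\in H}w_l\big[\mathcal N(\mu_l,\sigma_l^2I)-\mathcal N(P_{U+U'}\mu_l,\sigma_l^2I)\big]\Big\|_1\lesssim\kappa\epsilon L.$$

*Proof.* Let $u_l=b_l/\|b_l\|$, with $u_l=0$ if $b_l=0$. We first show that every $f\in\mathcal T$ satisfies

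$$\hat m(f)=\sum_{l\in H}w_lA_l(f)b_l+\sum_{l\in J}\beta_l(f)u_l+e(f),\qquad|\beta_l(f)|\lesssim\epsilon L,\quad\|e(f)\|\le\eta.\tag{8}$$

**Outliers and sampling error.** Fix a unit $v\perp U$. The bad points contribute at most $\sqrt{2\epsilon\,O(v)}\lesssim\epsilon\sqrt L$ to $\langle\hat m(f),v\rangle$.

For a clean point with label in $J$, put $\xi_i=\langle X_i,v\rangle$ if the label is heavy, and $\xi_i=\langle X_i-\mu_{l_i},v\rangle$ if it is light. By (7),

$$|\xi_i|\le2|\langle z_i,v\rangle|+C\sqrt L.$$

By (4), (E2) and Cauchy–Schwarz, restoring all clean weights to one changes $\frac1n\sum_i\omega_if(X_i)\xi_i$ by at most $C\epsilon\sqrt L$.

If the constant in $T$ is large, $|\xi_i|>T$ forces $|\langle z_i,v\rangle|>T/4$. By (E2), this happens for fewer than $\epsilon n$ points. So clipping at $T$ changes the empirical mean by at most $C\epsilon\sqrt L$. By Gaussian tails, it changes the expectation by at most $C\epsilon$.

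Now apply (E6) and take the supremum over $v$. With $\mathbb E_l$ denoting expectation under component $l$,

$$\hat m(f)=\sum_{l\in H}w_l\mathbb E_l[fP_{U^\perp}X]+\sum_{l\in J\setminus H}\big(w_l\sigma_l\mathbb E_l[fP_{U^\perp}z]+\alpha_lb_l\big)+e(f),$$

where $|\alpha_l|\le\hat w_l$ and $\|e(f)\|\le\eta$.

**The component terms.** The test $f$ and component $l$ are invariant under the orthogonal maps of $U^\perp$ that fix $b_l$. So the term with label $l$ is a multiple of $u_l$.

For light $l$, we have $w_l,\hat w_l\lesssim\epsilon$. By (7), the term has norm at most $2w_l+\hat w_l\|b_l\|\lesssim\epsilon\sqrt L$. For heavy $l$, Theorem 3.1(a) and (7) show that it is within $C\epsilon L$ of $w_lA_l(f)b_l$. This proves (8).

**The subspace.** By (8), each $\hat m(f)$ is within $\eta$ of $\operatorname{span}\{b_l:l\in J\}$. The projector onto this span, compressed to the span of the $\hat m(f)$, satisfies step 3 with $\eta^2$ in place of $2\eta^2$. So step 3 is a feasible semidefinite program with slack, of size $\epsilon^{-O(\kappa)}$.

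The trace constraint gives $\dim U'\le2\kappa$. Since $I-P_{U'}\preceq2(I-Q)$, each $\hat m(f)$ is within $2\eta$ of $U'$.

**Conclusion.** Apply Theorem 3.1(b) with $b'_l=P_{U'}b_l$. Then $\zeta\perp U'$, so $\langle\Delta_l,\zeta\rangle=\langle b_l,\zeta\rangle$. By (8),

$$\max_{f\in\mathcal T}\sum_{l\in H}w_lA_l(f)\langle\Delta_l,\zeta\rangle\le3\eta\|\zeta\|+C\epsilon L\sum_{l\in J}|\langle u_l,\zeta\rangle|.$$

The expectation of the right side is at most $3\eta\sqrt\kappa+C\kappa\epsilon L\lesssim\kappa\epsilon L$. By (7), the quadratic term in Theorem 3.1(b) obeys the same bound. ∎

**Proof of Theorem 4.1.** Consider one trial. Step 1 succeeds with probability $\epsilon^{O(k)}$. All guesses and randomized steps in a group with $\kappa$ labels succeed with probability $\epsilon^{O(\kappa^2)}$. A uniform point of the simplex is within $\epsilon$ in $\ell_1$ of the normalized heavy weights with probability $\epsilon^{O(k)}$. The values of $\kappa$ sum to at most $k$, so the trial succeeds with probability $\epsilon^{O(k^2)}$.

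In a successful trial, dropping the light components and renormalizing costs $O(k\epsilon)$. Projecting the heavy means costs $O(k\epsilon L)$, by Theorem 4.6 summed over groups. The errors in the guessed parameters cost $O(\epsilon)$.

Some trial succeeds with probability $1-1/d$, and Lemma 2.4 then gives the error bound. Each trial takes time $nd\,\epsilon^{-O(k)}(\log d)^{O(1)}$, which gives the running time. ∎

### 4.3 Applications

**Corollary 4.7.** *Algorithm 1 has the following guarantees, each with probability $1-O(1/d)$.*

1. *(Any sample size.) If $\rho=\epsilon+\sqrt{d/n}\le1/2$ and $d\ge Ck^2\log(1/\rho)$, the error is $O(k\rho\log(1/\rho))$.*
2. *(Clean data.) If $\alpha\le1/2$ and $d\ge Ck^2\log(k/\alpha)$, then $O(k^2d\log^2(k/\alpha)/\alpha^2)$ samples suffice for error $\alpha$.*
3. *(Misspecification.) Theorem 4.1 also holds for independent samples from any distribution within total variation distance $\epsilon$ of (1).*

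*Proof.* For the first two claims, run the algorithm with parameter $\rho$ and $c\alpha/(k\log(k/\alpha))$ respectively. For the third, an optimal coupling makes the sample $2\epsilon$-corrupted with probability $1-e^{-c\epsilon n}$. ∎

The second claim improves the $\tilde O(k^9d/\alpha^4)$ bound of Acharya et al. (2014).

## 5 A Matching Low-Degree Lower Bound

Let $\mathcal L$ be the likelihood ratio of a distribution on $n$ points with respect to $\mathcal N(0,I_d)^{\otimes n}$. Let $\mathcal L^{\le D}$ be its $L^2$ projection on polynomials of degree at most $D$. Boundedness of $\|\mathcal L^{\le D}\|$ for $D\gg\log d$ is standard evidence that no polynomial-time test has vanishing error (Kunisky et al., 2019).

**Theorem 5.1.** *Fix $k\ge3$, let $d$ be large, and suppose $\rho=\epsilon+\sqrt{d/n}\le1/k$. There are a random $k$-mixture $G_V$ with identity covariances, a random distribution $E_V$, and a number $\epsilon'\le\epsilon/2$ such that:*

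1. *$d_{\mathrm{TV}}(G_V,\mathcal N(0,I_d))\ge ck\rho/\log k$ for every $V$.*
2. *If $V$ is drawn once and then $n$ points are drawn from $(1-\epsilon')G_V+\epsilon'E_V$, then $\|\mathcal L^{\le D}\|\le C_k$ for all $D\le c_kd^2/n$.*

*Here $c_k,C_k>0$ depend only on $k$. With probability $1-o(1)$, the sample in part 2 is an $\epsilon$-corrupted sample from $G_V$.*

The proof is in Appendix D. Suppose a learner had error below a third of the bound in part 1, with probability $1-o(1)$. Estimating the distance from its output to $\mathcal N(0,I_d)$ by sampling would give a test with vanishing error. For $n\le d^{2-\delta}$, part 2 holds up to degree $\Omega(d^\delta)$.

So the rate of Corollary 4.7 is optimal in this framework, up to a factor $\log k\cdot\log(1/\rho)$. Without computational limits, the same instances can be learned at rate $\tilde O(\epsilon+\sqrt{kd/n})$ (Ashtiani et al., 2020).

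## 6 Discussion and Future Work

For any fixed number of spherical components, near-optimal robustness is compatible with a linear sample size and a running time nearly linear in $nd$. Several limitations remain.

**Logarithmic factors.** We do not determine them. Even for one Gaussian, statistical query lower bounds indicate that a factor $\sqrt{\log(1/\epsilon)}$ is needed under this adversary (Diakonikolas, Kane and Stewart, 2017).

**Low dimension.** We use $d\gtrsim k^2\log(1/\epsilon)$ mainly to separate components of very different scales. We make no claim below this threshold.

**Running time in $k$.** The filter is polynomial in $k$, but the search is exponential in $k^2$. Time polynomial in $k$ is known for clean data with identity covariances and means of norm $O(\sqrt{\log k})$ (Diakonikolas and Kane, 2025). We do not achieve it at our rate.

**Hardness.** Theorem 5.1 concerns low-degree polynomials, and learners whose success probability tends to one. It is not a lower bound against all algorithms, and the low-degree heuristic has known exceptions (Jia and Vijayaraghavan, 2026).

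## Appendix A. Omitted Proofs of Section 2

**Proof of Lemma 2.3.**

*(E1).* The expectation is at most $\sqrt{k/n}\le\epsilon$. Apply the bounded differences inequality, using $\epsilon^2n\ge d$.

*(E2).* By convexity it suffices to consider indicators of sets of size $\lceil4\epsilon n\rceil$. There are $e^{O(\epsilon nL)}$ such sets. Apply (F1) with $t^2=C\epsilon nL$.

*(E3).* Condition on the labels. By convexity, take $s\in\{0,1\}^k$. Apply (F1) and a union bound over these $2^k$ choices.

*(E4).* Given the labels, the vectors $\sqrt{n_l}\,\bar z_l$ with $n_l>0$ are independent standard Gaussians. So (F1) gives the bound $C(d+k)/n$.

*(E5).* Condition on $X_{i_0}=x$. For $i\ne i_0$ with label $l$,

$$\|X_i-x\|^2-D_l(x)=2\sigma_l\langle z_i,\mu_l-x\rangle+\sigma_l^2(\|z_i\|^2-d),$$

and $2\sigma_l\|\mu_l-x\|\le D_l(x)/\sqrt d$. By Gaussian and chi-square tails, the indices fail independently, each with probability at most $\epsilon^{10}$. The probability of $\epsilon^2n/2$ or more failures is at most $(2e\epsilon^8)^{d/2}\le e^{-2d}$. Take a union bound over $i_0$. The claim about $\|z_i\|$ is proved in the same way.

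*(E6).* Fix $\kappa$, $J$ and $m=\dim U$. We count the patterns that the superlevel sets of our functions induce on $2n$ labeled points.

The origin, the basis of $U$, the $a_j$, the $\sigma_j$, $v$, $t$ and the level make up $p\le C\kappa d$ real parameters. Pad so that $p\ge\kappa d$. For each point, the histogram cells containing it are determined by the signs of $\epsilon^{-O(1)}$ polynomials of degree at most four in these parameters. So are the comparisons of $0$ and $\pm\operatorname{clip}_T(\langle x,v\rangle-t_l)$ with the level. Since $n/p\le2\epsilon^{-2}$, (F2) bounds the number of possibilities by $\epsilon^{-O(\kappa d)}$.

Given the cells, $f$ is a linear threshold function of the $2\kappa$ coefficients $c_j\sigma_j^{-m-1}$. It has $n^{O(\kappa)}=e^{O(\kappa d)}$ patterns. The choices of $J$ and $m$ contribute a further factor $e^{O(d)}$.

By (F3), the deviation of every superlevel set is $O(\epsilon\sqrt{\kappa L})$. Integrate over levels in $[-T,T]$, and take a union bound over $\kappa$. ∎

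**Proof of Lemma 2.4.** Given candidates $P_1,P_2$, let $U$ be the span of their means. Their densities depend only on $(y,r)$, so

$$\|P_1-P_2\|_1=\Big\|\sum_jc_jg_{a_j,\sigma_j}\Big\|_1,$$

where the $c_j$ are their signed weights. The test $f=\operatorname{sign}\sum_jc_jh_{a_j,\sigma_j}$ lies in $\mathcal F_k$ and satisfies

$$\mathbb E_{P_1}f-\mathbb E_{P_2}f\ge\|P_1-P_2\|_1-4\epsilon^{10}.$$

Estimate the expectation of each of these $N^2$ tests under each candidate to accuracy $\epsilon$, by sampling. Output the candidate whose largest discrepancy from the observed sample averages is smallest.

By (E6) with $v=0$ and $t_l=-1$, the observed averages are within $2\epsilon+C\sqrt k\,\epsilon L$ of the expectations under $P$. So the good candidate has discrepancy $O(\alpha+\sqrt k\,\epsilon L)$, and therefore so does the selected one. The test for this pair bounds the distance between them. ∎

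## Appendix B. Omitted Proofs of Section 3

**Proof of Theorem 3.1(a).** The expectation is fixed by every orthogonal map of $U^\perp$ that fixes $b_l$, so it is a multiple of $b_l$. For a unit $u\perp U$, define

$$F(t)=\mathbb E[f(X)\langle X,u\rangle],\qquad X\sim\mathcal N(a_l+tu,\sigma_l^2I).$$

By symmetry $F(0)=0$. Differentiating the density gives

$$F'(0)=\sigma_l^{-2}\,\mathbb E[f\langle X,u\rangle^2]=A_l(f),$$

because at $t=0$ we have $\mathbb E[\langle X,u\rangle^2\mid y,r]=\bar r^2$. In particular $|F'(0)|\le1$.

With $N=(\langle X,u\rangle-t)/\sigma_l$, we also have $F''(t)=\sigma_l^{-2}\mathbb E[f\langle X,u\rangle(N^2-1)]$. So both $|F(t)|$ and $|F''(t)|$ are $O(1+t)$ for $t\ge0$. Taylor's theorem for $t\le1$, and the triangle inequality for $t>1$, give $|F(t)-tF'(0)|\lesssim t^2$. ∎

**Proof of Theorem 3.1(b).** Let $\varphi_l$ be the density of $\mathcal N(a_l,\sigma_l^2I)$. Its second derivative in any unit direction has $L^1$ norm $O(1)$. By Taylor's theorem, the difference of the two mixtures is within $C\sum_lw_l(\|b_l\|^2+\|b_l'\|^2)$ in $L^1$ of

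$$\Lambda(x)=\sum_lw_l\sigma_l^{-2}\varphi_l(x)\langle\Delta_l,x\rangle.$$

Put $g_l=g_{a_l,\sigma_l}$ and

$$G=\sum_lw_l\sigma_l^{-2}g_l\Delta_l,\qquad\nu=\sum_lw_l\|\Delta_l\|.$$

A uniform unit vector $\theta\in U^\perp$ satisfies $\mathbb E|\langle v,\theta\rangle|\le\|v\|/\sqrt{d'}$. Hence $\|\Lambda\|_1\le\int\bar r\|G\|$.

Outside the region $1/4\le\bar r\le4$, the integral of $(1+\bar r^2)g_l$ is at most $e^{-cd}\le\epsilon^{10}$. Inside it, $\bar r\le4\bar r^2$. Also $\|G\|=\sqrt{\pi/2}\,\mathbb E_\zeta|\langle G,\zeta\rangle|$. Therefore

$$\|\Lambda\|_1\lesssim\mathbb E_\zeta\int\bar r^2|\langle G,\zeta\rangle|+\epsilon^{10}\nu.\tag{9}$$

Fix $\zeta$. Then $\psi:=\langle G,\zeta\rangle=\sum_lc_lg_l$, with $c_l=w_l\sigma_l^{-2}\langle\Delta_l,\zeta\rangle$. If $c\neq0$, round $c/\|c\|_\infty$ to a grid point $\tilde c$ and put

$$\tilde\psi=\|c\|_\infty\sum_l\tilde c_lh_{\tilde a_l,\tilde\sigma_l}.$$

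By (3) and Pinsker's inequality, $\|g_l-h_{\tilde a_l,\tilde\sigma_l}\|_1\lesssim\epsilon^{10}$. So $\|\psi-\tilde\psi\|_1\lesssim k\epsilon^{10}\|c\|_\infty$.

The test $f=\operatorname{sign}\tilde\psi$ belongs to $\mathcal T$, and pointwise

$$|\psi|-f\psi\le2\min(|\psi-\tilde\psi|,|\psi|).$$

Use the first bound where $\bar r\le4$ and the second elsewhere. This gives

$$\int\bar r^2|\psi|\le\sum_lw_lA_l(f)\langle\Delta_l,\zeta\rangle+Ck\epsilon^{10}\|c\|_\infty.$$

Finally, $\mathbb E\|c\|_\infty\lesssim\nu\le1+\sum_lw_l\|\Delta_l\|^2$ and $k\epsilon^{10}\le\epsilon$. Substitute in (9). ∎

## Appendix C. Omitted Proofs of Section 4

**Proof of Lemma 4.2.** Guess the number of heavy labels. For each heavy label $j$, draw two random observed points $o_j,o'_j$. By (E1) and (E5), with probability at least $c\epsilon^2$ both are uncorrupted points with label $j$ and satisfy

$$D_j(o_j)=(2\pm\gamma)d\sigma_j^2,\qquad\|o_j-o_j'\|^2=(1\pm2\gamma)\,2d\sigma_j^2.$$

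Let $\tilde\sigma_j$ be $\|o_j-o'_j\|/\sqrt{2d}$ times a uniform number in $[1-2\gamma,1+2\gamma]$. Since $\gamma\sqrt d=C\sqrt L$, it satisfies (3) with probability $\epsilon^{O(1)}$.

Draw $R_j^2$ uniformly from $[3d\tilde\sigma_j^2,4d\tilde\sigma_j^2]$. With probability at least $1-9k\gamma\ge1/2$, it lies outside all $k$ intervals $(1\pm\gamma)D_l(o_j)$.

Order the balls with centers $o_j$ and radii $R_j$ by increasing $\tilde\sigma_j$. Assign each observed point to the first ball containing it. Assign each label $l$ to the first ball with $D_l(o_j)<R_j^2$. Discard unassigned points and labels.

By (E5), all but $k\epsilon^2n\le\epsilon n$ clean points receive the same assignment as their label. Together with the corruptions, this gives property 2.

A heavy label qualifies for its own ball. So it is assigned, which gives property 1, and its ball $j$ has $\tilde\sigma_j\le2\sigma_l$. Every label assigned to ball $j$ has $d\sigma_l^2\le D_l(o_j)<4d\tilde\sigma_j^2$. The map $x\mapsto(x-o_j)/\tilde\sigma_j$ therefore gives property 3. ∎

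**Proof of Theorem 4.5.** Take $K_1=36000$. We check below that every call to Lemma 4.4 is valid. The weights therefore stay safe, and $B\succeq0$ throughout by Lemma 4.3.

**Phase I.** We have $\|\bar B\|^p\le4\hat\lambda^p$. Hölder's inequality gives

$$\operatorname{tr}\bar B^{p-1}\le d^{1/p}\Phi^{1-1/p}\le e\Phi/\|\bar B\|.$$

In a filtering round $M^{1/2}BM^{1/2}=\bar B^p$, so

$$\kappa\|M^{1/2}BM^{1/2}\|+\tau\operatorname{tr}M\le(4+2e)\hat\Phi/K_1.$$

Thus $\Theta=\hat\Phi/36$ is valid, and $\langle\bar B^{p-1},\bar B'\rangle\le9\Theta\le\Phi/2$.

For every eigenpair $(\lambda',v')$ of $\bar B'\preceq\bar B$, Jensen's inequality gives

$$\bar B^{p-1}(v')\ge\bar B(v')^{p-1}\ge(\lambda')^{p-1}.$$

Multiplying by $\lambda'$ and summing yields $\Phi'\le\langle\bar B^{p-1},\bar B'\rangle\le\Phi/2$.

Now consider a round that enlarges $W$. Deleting the off-diagonal blocks of a positive semidefinite matrix cannot increase the trace of its $p$th power. Hence

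$$\Phi'\le\Phi-\hat\lambda^p\le\Big(1-\frac1{2K_1\kappa}\Big)\Phi.$$

Initially $\Phi\le d(5d)^p$, and $\Phi\ge\tau^p$ while the phase continues. So the number of rounds, and with it $\dim W$, is $O(\kappa\log^2(d/\epsilon))$. At the end, $\|B|_{W^\perp}\|\le2K_1\tau$. This persists, since later steps only decrease $B$.

A product with $\bar B$ costs $O(nd)$. The power method finds $v$, and Gaussian trace estimation gives $\hat\Phi$. A Gaussian sketch of $\bar B^{(p-1)/2}$ gives all the scores. Each of these needs $\operatorname{polylog}(d/\epsilon)$ products, with failure probability small enough for a union bound over the rounds.

**Phase II.** Here $\|M^{1/2}BM^{1/2}\|=1$ and $\tau\operatorname{tr}M\le\kappa$, so $\Theta=200\kappa$ is valid. A round reduces $\langle M,B\rangle$ from $K_1\kappa$ to at most $1800\kappa$.

On $W$ we have $(B|_W+\tau I)^{-1}\succeq M/2$. By concavity of the log-determinant, $\log\det(B|_W+\tau I)$ therefore falls by at least $\frac12\langle M,B-B'\rangle\ge1$. So there are $O(\dim W\cdot\log(d/\epsilon))$ rounds. After projecting the data on $W$ once, each costs $n\cdot\mathrm{poly}(\dim W,\log(d/\epsilon))$.

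At termination $\dim U<K_1\kappa$, and $B$ is at most $K_1\tau$ on $W\cap U^\perp$. Write a unit $v\perp U$ as $v_1+v_2$, with $v_1\in W\cap U^\perp$ and $v_2\perp W$. Since $B\succeq0$,

$$B(v)\le2B(v_1)+2B(v_2)\le4K_1\tau.$$

Lemma 4.3 now gives (6). ∎

## Appendix D. Proof of Theorem 5.1

**Construction.** Put

$$m=\lfloor(k-1)/2\rfloor,\qquad a^2=8\log(8m),\qquad\lambda=\tfrac16\sqrt{d/n}.$$

Let $\epsilon'=\epsilon/2$ if $\epsilon\ge\sqrt{d/n}$, and $\epsilon'=0$ otherwise. By a Chernoff bound, contamination at rate $\epsilon'$ changes at most $\epsilon n$ points with probability $1-o(1)$.

On $\mathbb R^m$, define $E=\mathcal N(0,I/2)$ and

$$G=(1-2mw)\,\mathcal N(0,I)+w\sum_{i\le m}\big[\mathcal N(ae_i,I)+\mathcal N(-ae_i,I)\big],\qquad w=\frac{\lambda+\epsilon'/2}{2a^2(1-\epsilon')}.$$

The assumption $k\rho\le1$ ensures $2mw\le1$. The distribution $(1-\epsilon')G+\epsilon'E$ is symmetric and has covariance $(1+\lambda)I$.

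Let $V$ be a uniformly random $d\times m$ orthonormal frame. Define $G_V$ and $E_V$ by placing $G$ and $E$ on its range, with independent standard Gaussian coordinates on the complement.

**Distance.** The event $\{\max_i|y_i|>a/2\}$ has probability at most $1/8$ under $\mathcal N(0,I_m)$, and at least $7/8$ under each shifted component. So the distance in part 1 is at least $mw\gtrsim k\rho/\log k$.

**Low-degree norm.** Let $\ell$ be the density of $(1-\epsilon')G+\epsilon'E$ relative to $\mathcal N(0,I_m)$, and let $\ell_t$ be its Hermite part of degree $t$. The odd parts vanish, and $\ell_2(y)=\frac\lambda2(\|y\|^2-m)$. By convexity,

$$\mathbb E\ell^2\le K:=\max\big(e^{a^2},(4/3)^{m/2}\big).$$

For independent frames $V,V'$, put $q=\|V^\top V'\|_F^2$. For $x\sim\mathcal N(0,I_d)$,

$$\mathbb E_x[\ell_2(V^\top x)\ell_2(V'^\top x)]=\lambda^2q/2,\qquad\big|\mathbb E_x[\ell_t(V^\top x)\ell_t(V'^\top x)]\big|\le K\|V^\top V'\|^t\le Kq^{t/2}.$$

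Expanding the product over the $n$ samples gives

$$\|\mathcal L^{\le D}\|^2\le\sum_{j\le D/2}\pi_j\,\mathbb Eq^j,\tag{10}$$

where $\pi_j$ is the coefficient of $s^j$ in $\big(1+\lambda^2s/2+Ks^2/(1-s)\big)^n$.

To bound the moments of $q$, write a $d\times m$ Gaussian matrix as $Z=V'R$, where $R=(Z^\top Z)^{1/2}$ is independent of $V'$. By symmetry and (F1), $\mathbb ER=\varsigma I$ with $\varsigma\ge\sqrt d-\sqrt m\ge\sqrt{d/2}$. Jensen's inequality over $R$ gives

$$(d/2)^j\,\mathbb Eq^j\le\mathbb E\|V^\top Z\|_F^{2j}\le4^jj!\;\mathbb Ee^{\chi^2_{m^2}/4}=4^jj!\,2^{m^2/2}.$$

Let $D\le d^2/(2048Kn)$ and $1\le j\le D/2$. Take $s=32j/d$, which is at most $1/2$ because $n\ge d$. All coefficients of the series are nonnegative, so

$$\pi_j\le s^{-j}\exp\big(n\lambda^2s/2+2nKs^2\big)\le\Big(\frac d{32j}\Big)^je^j.$$

The $j$th term of (10) is therefore at most $2^{m^2/2}(e/4)^j$. Summing gives $\|\mathcal L^{\le D}\|^2\le4\cdot2^{m^2/2}$. ∎
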